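# How many actions does a Utility/Privacy Trade-off need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who trades utility against an $f$-divergence privacy cost randomizes over several actions. Boursier and Perchet showed that $K+2$ actions suffice for $K$ private types, and the best bound of this kind is $K$. We determine the worst-case price of using only $m$ actions, for bounded costs and **every** convex $f$. Up to absolute factors in the price and in the regularization parameter, it is a modulus of smoothness of the value of information in a single bet. The upper bound holds for all priors, discrete or not, and the lower bound uses only $O(m)$ types. The number of actions needed for $\varepsilon$-optimality is thus of order $\min(K,1/\varepsilon)$ for every $C^2$ superlinear $f$. Every exponent between $1$ and $2$ occurs for rougher $f$, and order $K$ can be necessary when $f$ grows linearly.

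## 1 Introduction

An agent protects her private type by making different types play the same actions. She may need a large repertoire of actions to do so optimally, and each of them has to be optimized and stored. Boursier and Perchet (2020, Theorem 2) proved that their Privacy Regularized Policy problem has $\varepsilon$-optimal solutions with at most $K+2$ actions when the prior has $K$ atoms. All their numerical schemes rest on this theorem.

That bound ignores the accuracy, the price of information and the divergence, and it says nothing about continuous priors. We show how these three parameters determine the number of actions.

**Cardinality bounds.** The bound $K+2$ can be lowered to $K$: with $K$ types, finitely many actions and a posterior-separable cost, such as ours, some optimal policy uses at most $K$ actions. This is known in rational inattention; see Bloedel et al. (2025, Proposition 21(i)).

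**Optimal Transport.** Bounds free of $K$ come from sampling the actions, as in Maurey's method (Pisier, 1981), or from choosing them greedily. For the Kullback-Leibler (KL) divergence, the mixture approximation theorem of Li and Barron (1999) gives an error $O(1/m)$ for bounded costs. Yang et al. (2023, Proposition 4.3) obtain $O(m^{-1/2})$ for the quadratic cost and subgaussian priors.

For other divergences, the closest result we know is the sampling bound of González-Sanz et al. (2026, Corollary 3.2). It has order $m^{-1/2}$ for bounded costs and strictly convex superlinear $f$ with a regular conjugate. Their $1/m$ rate (Theorem 1.2) concerns Tsallis entropies, and requires Lipschitz costs and densities bounded above and below on convex sets. Its constant is exponential in the dimension. All these results are upper bounds.

**Contributions and Organization of the paper.** Section 2 gives the model. Section 3 states our main theorem, a two-sided bound with absolute constants and no assumption on $f$ beyond convexity. Section 4 computes the exact worst-case error for the KL divergence. Section 5 derives sharp rates for other divergences. For instance, with the $\chi^2$ divergence and a regularization $\lambda\le1$, the sampling bound above has order $1/(\lambda\sqrt m)$. We show that the best $m$ actions have worst-case error of order $\min(1,1/(\lambda m))$.

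## 2 Model

Let $f$ be convex on $(0,\infty)$, with $f(1)=0$ and $f(0):=f(0^+)$. Set $D(P,Q)=\int f(\mathrm dP/\mathrm dQ)\,\mathrm dQ$ if $P\ll Q$, and $D(P,Q)=+\infty$ otherwise. The price of information is $\lambda>0$.

### 2.1 Toy Example

An agent wins a stake $\ell$ with probability $q$ if she ignores her information. She can move this probability to $\rho$ by paying a privacy cost. Her net gain is
$$H_\ell(q)=\max_{\rho\in[0,1]}\ \ell(\rho-q)-\lambda D\big(\mathrm{Ber}(\rho),\mathrm{Ber}(q)\big).$$
This function is concave and nonnegative, and vanishes at $0$ and $1$. Call an interval $[q-h,q+h]\subset[0,1]$ *$m$-admissible* if $mh^2\le q(1-q)$, and define
$$\Omega_\lambda(m)=\sup\big\{2H_\ell(q)-H_\ell(q-h)-H_\ell(q+h)\ :\ \ell\in[0,1],\ [q-h,q+h]\ m\text{-admissible}\big\}.$$
This is the second-order modulus of Ditzian and Totik (1987) at scale $m^{-1/2}$, maximized over the stake. The same modulus controls the bias of plug-in estimators (Jiao et al., 2017).

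### 2.2 General model

An *instance* consists of standard Borel spaces $\mathcal X$ of actions and $\mathcal Y$ of types, a prior $p_0$, and a measurable cost $c:\mathcal X\times\mathcal Y\to[0,1]$. A policy is a law $\gamma$ on $\mathcal X\times\mathcal Y$ with second marginal $p_0$. Writing $p_x$ for the posterior given $x$, the problem is
$$V=\inf_\gamma\int\big[c(x,y)+\lambda D(p_x,p_0)\big]\,\mathrm d\gamma(x,y).\tag{PRP}$$
Let $V_m$ be the same infimum over policies using at most $m$ actions. We study
$$\Delta_\lambda(m,K)=\sup\,(V_m-V),$$
where the supremum is over instances with at most $K$ types. The value $K=\infty$ allows all priors.

Costs in $[0,R]$ reduce to this case by scaling. Some bound on $R$ is necessary: if each type has its own free action and pays $R$ for the others, all $K$ actions are needed as $R\to\infty$.

## 3 A sharp support bound

**Theorem 1.** *There is an absolute constant $C$ such that, for every $f$, every $\lambda>0$ and every $m\ge1$:*

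*(i) $\Delta_\lambda(m,\infty)\le C\,\Omega_{\lambda/10}(m)$;*

*(ii) $\Delta_\lambda(m,K)\ge \Omega_\lambda(m)/C$ whenever $K\ge Cm$.*

All proofs are in Appendix A. Removing actions unbalances the policy of each type, and the upper bound repairs this imbalance where it is cheapest. The repair in turn disturbs the action marginal. A second-order version of Carathéodory's theorem keeps this second error of order $1/m$, where Cauchy–Schwarz would give $m^{-1/2}$. The lower bound makes each type face the bet of Section 2.1.

### 3.1 Discrete type space

Let $N_\lambda(\varepsilon,K)$ be the least $m$ with $\Delta_\lambda(m,K)\le\varepsilon$. Let $M_\lambda(\varepsilon)\in\mathbb N\cup\{\infty\}$ be the least $m\ge 1$ with $\Omega_\lambda(m)\le\varepsilon$.

**Corollary 1.** *For all $f$, $\lambda$, $\varepsilon$ and $K$,*
$$\min\big(K/C,\ M_\lambda(C\varepsilon)\big)\ \le\ N_\lambda(\varepsilon,K)\ \le\ \min\big(K,\ M_{\lambda/10}(\varepsilon/C)\big).$$

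## 4 Sinkhorn Loss minimization

For the KL divergence, $\Omega_\lambda$ depends exponentially on $1/\lambda$, so the factor $10$ matters. Here it can be removed. Let $\kappa=e^{1/\lambda}-1$ and $\Lambda=\kappa^2/(1+\kappa)=4\sinh^2(1/(2\lambda))$.

**Theorem 2.** *Let $f(t)=t\log t$ and $B\sim\mathrm{Bin}(m,q)$. Then*
$$\Delta_\lambda(m,\infty)=\lambda\max_{q\in[0,1]}\mathbb E\log\frac{1+\kappa q}{1+\kappa B/m}.$$
*Moreover, for an absolute constant $C$ and all $K\ge Cm$,*
$$C^{-1}\lambda\log(1+\Lambda/m)\le\Delta_\lambda(m,K)\le\lambda\log(1+\Lambda/m).$$

For $\varepsilon\le\lambda$, the number $N_\lambda(\varepsilon,K)$ is therefore $\min(K,1+\lambda\Lambda/\varepsilon)$ up to absolute factors. The rate $1/m$ at fixed $\lambda$ is that of Li and Barron. Theorem 2 adds the exact value and the joint dependence on $\varepsilon$, $\lambda$ and $K$.

## 5 Particular cases

Write $f'(\infty)=\lim_{t\to\infty}f(t)/t$, and call $f$ superlinear if this limit is infinite.

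**Theorem 3.** *Let $K\ge Cm$, with $C$ as in Theorem 1, and write $\Delta=\Delta_\lambda(m,K)$. The constants in (b)–(d) depend only on $f$ and $\lambda$.*

*(a) If $f(t)=(t-1)^2$, then $\Delta$ equals $\min(1,1/(\lambda m))$ up to absolute factors.*

*(b) If $\lambda(f'(\infty)-f'(1^+))>10$, in particular if $f$ is superlinear, then $\Delta=O(m^{-1/2})$. If moreover $f'$ is $(p-1)$-Hölder on bounded subsets of $(1,\infty)$ for some $p\in(1,2]$, then $\Delta=O(m^{-p/2})$.*

*(c) If $f$ is differentiable at $1$, then $\Delta\ge \mathrm{const}/m$. If $p\in[1,2]$, $\lambda\le1/6$ and*
$$f(t)=|t-\tfrac12|^p+|t-\tfrac32|^p-2^{1-p}+(t-1)^2,$$
*then $\Delta\ge\mathrm{const}\cdot m^{-p/2}$. Every rate in (b) is thus attained.*

*(d) If $\lambda(f'(\infty)-f'(1^-))<1$, then $\Delta$ is bounded below by a positive constant.*

In particular, $N_\lambda(\varepsilon,K)$ has order $\min(K,1/\varepsilon)$ for every superlinear $C^2$ function $f$, every $\lambda$ and $\varepsilon\le1$. The reverse KL divergence shows a transition. The same order holds for $\lambda>10$, whereas for $\lambda<1$ a fixed accuracy already requires a number of actions proportional to $K$.

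## 6 Conclusion

For every $f$-divergence, a one-dimensional modulus governs the number of actions needed in (PRP). For general $f$ our two bounds differ by a factor $10$ in $\lambda$, so the transition above is located only within that factor. We have not optimized the constants, nor determined the error for $K/C<m<K$. The results concern the size of near-optimal policies, and do not give an efficient algorithm for global minimization.

## References

- J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.
- A. W. Bloedel, T. Denti and L. Pomatto. Modeling information acquisition: divergences, duality, and discrete choice. arXiv:2510.03482, 2025.
- E. Boursier and V. Perchet. Utility/privacy trade-off through the lens of optimal transport. *AISTATS*, 2020. Extended version in *Math. Program.*, 2024.
- I. Csiszár. On an extremum problem of information theory. *Studia Sci. Math. Hungar.*, 1974.
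- Z. Ditzian and V. Totik. *Moduli of Smoothness*. Springer, 1987.
- A. González-Sanz, M. Nutz and A. J. Stromme. Finite-sample bounds for regularized optimal transport. arXiv:2606.25947, 2026.
- S. Hayakawa, H. Oberhauser and T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.
- J. Jiao, K. Venkat, Y. Han and T. Weissman. Maximum likelihood estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2017.
- B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
- A. Kokot and A. Luedtke. Coreset selection for the Sinkhorn divergence and generic smooth divergences. arXiv:2504.20194, 2025.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- J. Q. Li and A. R. Barron. Mixture density estimation. *NIPS*, 1999.
- S. Neumayer, M. Schäfer and T. Ullrich. Random nodes with positive weights: Richter-Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.
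- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.
- Y. Yang, S. Eckstein, M. Nutz and S. Mandt. Estimating the rate-distortion function by Wasserstein gradient descent. arXiv:2310.18908, 2023.

## A Proofs

We write $\nu(g)=\int g\,\mathrm d\nu$, $\mathbb E_y$ for expectation under $p_0$, and $\lesssim$ for an inequality up to an absolute factor.

Adding a multiple of $t-1$ to $f$ does not change $D$, so we assume $f\ge0$. Define
$$\phi(u)=\sup_{t\ge0}\ u(t-1)-\lambda f(t).$$
This function is convex, lower semi-continuous and nonnegative. It vanishes at $0$ and is finite on $(-\infty,0]$.

On finite spaces, let $\mathrm{OT}(\nu)$ be the least loss of a policy with action marginal $\nu$. The constant density $1$ is feasible and interior to the domain of $f$, so Lagrange duality gives
$$\mathrm{OT}(\nu)=\sup_{a,b}\iint\big[c-\phi(u)\big]\,\mathrm d\nu\,\mathrm dp_0,\qquad u(x,y)=a(x)+b(y)-c(x,y),\tag{1}$$
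$$H_\ell(q)=\min_{b\in[0,\ell]}\ q\,\phi(b)+(1-q)\,\phi(b-\ell),\tag{2}$$
with the convention $0\cdot\infty=0$.

For a concave $H$, let $J[q-h,q+h]=2H(q)-H(q-h)-H(q+h)$. By monotonicity of slopes, $J$ is nonnegative and increases with the interval. Expanding both sides shows
$$J[q-h,q+h]=J[q-h,q]+2J[q-\tfrac h2,q+\tfrac h2]+J[q,q+h].\tag{3}$$
If the interval on the left is $m$-admissible, those on the right are $2m$-admissible, by concavity of $q(1-q)$. Also, $[0,2q]$ is $m$-admissible for small $q$, and $J[0,2q]\to H_\ell(0^+)$ as $q\to0$. The same holds at $1$. Hence
$$\Omega_\lambda(m)\le4\,\Omega_\lambda(2m),\qquad \Omega_\lambda(m)\ge\max\big(H_1(0^+),H_1(1^-)\big).\tag{4}$$

### Proof of Theorem 1(i)

Set $\Omega=10\,\Omega_{\lambda/10}(m)$. By homogeneity in $(\ell,\lambda)$, every $H_\ell$ with $\ell\le10$ satisfies $J\le\Omega$ on $m$-admissible intervals.

**Step 1: finite spaces.** Take a policy $\gamma$ of finite loss, with action marginal $\mu$. Then $\gamma\ll\mu\otimes p_0$. Choose actions $x_1,x_2,\dots$ such that the functions $c(x_i,\cdot)$ are dense, in $L^1(p_0)$, among all the $c(x,\cdot)$. Let $\pi_n(x)$ be the nearest of the first $n$ for this distance.

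Then $c(\pi_n(x),y)\to c(x,y)$ in $L^1(\mu\otimes p_0)$, hence in $L^1(\gamma)$ by boundedness. By Jensen's inequality, playing $\pi_n(x)$ instead of $x$ does not increase the privacy cost. We may therefore take $\mathcal X$ finite.

Next, round $c$ to a fine grid and merge the types that have the same cost vector. Rounding changes $V$ and $V_m$ by at most the mesh. Merging changes neither, again by Jensen's inequality.

It thus suffices, for finite spaces and fully supported $\mu$ and $p_0$, to find $\nu$ with at most $m$ atoms and $\mathrm{OT}(\nu)-\mathrm{OT}(\mu)\lesssim\Omega$.

**Step 2: one action.** Taking $a+b\equiv1$ or $a+b\equiv0$ in (1) gives
$$\min_x\mathrm{OT}(\delta_x)\le\iint c\,\mathrm d\mu\,\mathrm dp_0\le\mathrm{OT}(\mu)+\min\big(\phi(1),\phi(-1)\big).\tag{5}$$
If $\phi(9)=\infty$, then (2) gives $H_{10}(q)\ge(1-q)\phi(-1)$ for $q>0$. So $\phi(-1)\le H_{10}(0^+)\le\Omega$, and (5) concludes. We now assume that $\phi$ is finite, hence continuous, on $[-9,9]$.

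**Step 3: smoothing.** Call $\phi$ *regular* if it is $C^1$ and strictly convex on $\mathbb R$, with $\phi(0)=\phi'(0)=0$.

For regular $\phi$, the supremum in (1) is attained. At a maximizer, the matrix $\phi'(u)$ on $\operatorname{supp}\nu\times\mathcal Y$ has zero mean along each row and each column. If $a(x)>a(x')+1$, then $u(x,\cdot)>u(x',\cdot)$, which is impossible. So $a$ has oscillation at most $1$. Each column $u(\cdot,y)$ then has oscillation at most $2$, and $0$ lies between its extreme values. After shifting $a$ and $b$,
$$0\le a\le1,\qquad |u|\le2.\tag{6}$$

For general $\phi$, let $\phi_\eta(u)=\inf_v\{\phi(v)+(u-v)^2/\eta\}+\eta u^2$. These functions are regular, satisfy $\phi_\eta\le\phi+\eta u^2$, and converge uniformly to $\phi$ on $[-9,9]$ by Dini's theorem. Applying (6) to $\phi_\eta$ and letting $\eta\to0$ shows that (1) can be restricted to $|u|\le2$ for $\phi$ too. Hence (1) converges uniformly in $\nu$, and (2) converges uniformly in $q$ and $\ell\le9$.

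We may therefore replace $\phi$ by $\phi_\eta$, define $\mathrm{OT}$ and $H_\ell$ by (1) and (2), and increase $\Omega$ by an arbitrarily small amount. Since (5) remains valid, only the following situation is left.

> **(A)** $\phi$ is regular and $\Omega>0$. Every $H_\ell$ with $\ell\le9$ satisfies $J\le\Omega$ on $m$-admissible intervals. Finally, $\min(\phi(1),\phi(-1))\ge768\,\Omega$.

**Step 4: two lemmas.** For $|u|\le2$, define
$$\Psi(u,\tilde s)=\max_{|u'|\le2}\ \tilde s\,(u'-u)-\phi(u')+\phi(u).$$
This is convex and $4$-Lipschitz in $\tilde s$, and vanishes at $\tilde s=\phi'(u)$. Its maximizer $u'$ has $\phi'(u')$ between $\phi'(u)$ and $\tilde s$, and
$$\Psi(u,\tilde s)\le|\tilde s-\phi'(u)|\,|u'-u|.\tag{7}$$
The first lemma repairs the imbalance of one type, and the second selects the actions. Both are proved below.

**Lemma 1.** *Assume (A). Let $u:\mathcal X\to[-2,2]$ and $s=\phi'(u)$, with $\mu(s)=0$ and $v=\mu(s^2)>0$. There are functions $\theta,\psi\ge0$ on $\mathcal X$ with*
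$$\mu(\theta)=1,\qquad\mu(\psi)\le3,\qquad v\,\mu(\theta^2)\lesssim(m\Omega)^2,$$
*such that, for every probability $\nu$ on $\mathcal X$, with $e=\nu(s)$ and $e'=\nu(\theta)-1$,*
$$\nu\big(\Psi(u,s-e\theta)\big)\lesssim\Omega\,\nu(\psi)+m\Omega\,e^2/v+|ee'|.\tag{8}$$

**Lemma 2.** *Let $\xi$ map $\mathcal X$ to a Euclidean space, let $P$ be a linear contraction of that space, and let $F:\mathcal X\to\mathbb R$. There is a probability $\nu$ with at most $m$ atoms such that $\delta=\nu(\xi)-\mu(\xi)$ satisfies*
$$\nu(F)-\mu(F)+\|\delta\|^2+\nu\big(|\langle\xi,P\delta\rangle|\big)\lesssim\mu(\|\xi\|^2)/m.$$

**Step 5: conclusion.** Let $u$ be optimal for $\mu$ in (1), and let $s=\phi'(u)$. Apply Lemma 1 to each column, obtaining $v_y$, $\theta(\cdot,y)$ and $\psi(\cdot,y)$. With $k_y=(\mu(\theta(\cdot,y)^2)/v_y)^{1/4}$, set
$$\xi(x)=\Big(k_y\,s(x,y),\ \ \theta(x,y)/k_y,\ \ \sqrt{m\Omega/v_y}\;s(x,y)\Big)_y\in L^2(p_0)^3 .$$
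On columns with $v_y=0$, where $s=0$, take $\theta=1$, $\psi=0$ and zero coordinates for $\xi$. Let $P(w_1,w_2,w_3)=(0,w_1,0)$.

Lemma 1 gives $\mu(\|\xi\|^2)\lesssim m\Omega$. For any $\nu$, with $0/0=0$,
$$\mathbb E_y\big[2|e_ye'_y|+m\Omega\,e_y^2/v_y\big]\le\|\delta\|^2 .$$
The matrix $\tilde s=s-e_y\theta$ has column and row means
$$\nu(\tilde s(\cdot,y))=-e_ye_y',\qquad \mathbb E_y\,\tilde s(x,y)=-\langle\xi(x),P\delta\rangle .$$

Let $u'$ be optimal for $\nu$. By (6), $u'-u=\alpha(x)+\beta(y)$ with $|\alpha|\le1$ and $|\beta|\le5$. By definition of $\Psi$,
$$-\phi(u')\le-\phi(u)-\tilde s\,(\alpha+\beta)+\Psi(u,\tilde s).$$
Integrate against $\nu\otimes p_0$ and use (8). For an absolute constant $C'$,
$$\mathrm{OT}(\nu)\le\nu(F)+C'\Big(\|\delta\|^2+\nu\big(|\langle\xi,P\delta\rangle|\big)\Big),\qquad F=\mathbb E_y\big[c-\phi(u)+C'\Omega\,\psi\big].$$
Since $\mu(F)\le\mathrm{OT}(\mu)+3C'\Omega$, Lemma 2 applied to $F/C'$ concludes. ∎

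### Proof of Lemma 1

For $u,w\ge0$, write $S(u)=\phi'(u)$, $T(w)=-\phi'(-w)$ and $G(w)=\phi(-w)=\int_0^wT$. Replacing $\phi$ by $\phi(-\cdot)$ exchanges $S$ and $T$, and turns $H_\ell(q)$ into $H_\ell(1-q)$. This reflection preserves (A).

The bound on $J$ is used only through the next lemma, proved below.

**Lemma 3.** *Assume (A). Let $0<u_1\le u_2$ and $0\le w_1\le w_2$, with $u_1+w_2=u_2+w_1\le9$. Set $s_i=S(u_i)$ and $t_i=T(w_i)$. If $t_2\le3s_1$, then*
$$G(w_2)-G(w_1)\le128\,\Omega\Big(1+\sqrt{mt_2/s_1}+m\Big(\frac{t_2}{s_1}-\frac{t_1}{s_2}\Big)\Big).$$

By reflection, assume $\tau:=S(4)\ge T(4)$, so that $|s|\le\tau$. For any $\theta\ge0$, the left side of (8) is at most $4|e|(1+e')$, which is at most $8|ee'|$ if $e'\ge1$. So we only need to check (8) when $\nu(\theta)\le2$.

**Case 1: $\tau\le256\,m\Omega$.** Consider a pair of actions with $s(i)>0>s(j)$. Let $\rho^{ij}$ be the probability on $\{i,j\}$ under which $s$ has mean zero. The variance of $s$ under $\rho^{ij}$ is $v_{ij}=|s(i)s(j)|$. We claim that some $k=k(i,j)\in\{i,j\}$ satisfies
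$$\rho^{ij}_k\,\Psi\big(u(k),\,s(k)-z/\rho^{ij}_k\big)\lesssim\Omega\,(1+mz^2/v_{ij})\qquad\text{for all }z\in\mathbb R.\tag{9}$$

Write $\bar s=s(i)$ and $\bar t=-s(j)$. The proof of (9) uses only (A) and $\bar s,\bar t\le256m\Omega$, so by reflection we assume $\bar s\ge\bar t$.

Write the second argument of $\Psi$ as $(1+r)s(k)$, and let $r_0=\sqrt{\bar s/(m\bar t)}$. Then $|z|=|r|\,\bar s\bar t/(\bar s+\bar t)$ lies between $|r|\bar t/2$ and $|r|\bar t$. Hence $mz^2/v_{ij}\ge(r/r_0)^2/4$. By (7), the left side of (9) is at most $\bar t\,|r|\,|u'-u(k)|$.

If $|r|\ge1/2$, this is at most $8\bar tr^2=8(\bar s/m)(r/r_0)^2\lesssim\Omega(r/r_0)^2$, for either choice of $k$.

For $|r|\le1/2$, let $d_i$ be the largest length of a subinterval of $[0,2]$ whose image under $S$ lies in $[\bar s/2,3\bar s/2]$ and has length at most $r_0\bar s$. Define $d_j$ in the same way from $T$ and $\bar t$. Choose $k$ with $d_k=\min(d_i,d_j)$.

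Take two such intervals $[u_1,u_2]$ and $[w_1,w_2]$, both of length $d_k$. They satisfy $t_2\le3s_1$ and
$$\frac{t_2}{s_1}\le\frac{3}{mr_0^2},\qquad\frac{t_2}{s_1}-\frac{t_1}{s_2}=\frac{t_2-t_1}{s_1}+\frac{t_1(s_2-s_1)}{s_1s_2}\le\frac{8r_0\bar t}{\bar s}=\frac8{mr_0}.$$
Since $G(w_2)-G(w_1)\ge d_k\bar t/2$, Lemma 3 gives $d_k\bar t\lesssim\Omega(1+1/r_0)$.

Cut the range between $s(k)$ and $\phi'(u')$ into at most $\lceil|r|/r_0\rceil$ pieces of length at most $r_0|s(k)|$. This shows $|u'-u(k)|\le d_k(1+|r|/r_0)$. The left side of (9) is therefore $\lesssim\Omega(1+|r|/r_0)^2$, which proves the claim.

We now combine the pairs. Let $\pi_{ij}=\mu_i\mu_j\,(s(i)-s(j))/\mu(s_+)$. Then $\sum\pi_{ij}\rho^{ij}$ is the restriction of $\mu$ to $\{s\ne0\}$. In particular, $\sum\pi_{ij}\le1$ and $\sum\pi_{ij}v_{ij}=v$. Define
$$\theta(x)=\frac1{\mu_x}\sum_{k(i,j)=x}\frac{\pi_{ij}v_{ij}}v,\qquad\psi(x)=\frac1{\mu_x}\sum_{k(i,j)=x}\pi_{ij}.$$
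Then $\mu(\theta)=1$ and $\mu(\psi)\le1$.

Moreover, $\theta(x)$ is a convex combination of $0$ and of the numbers $v_{ij}/(v\rho^{ij}_x)$, the latter with weights $\pi_{ij}\rho^{ij}_x/\mu_x$. Convexity and (9), with $z=ev_{ij}/v$, give pointwise
$$\Psi(u,s-e\theta)\lesssim\Omega\,\big(\psi+\theta\,me^2/v\big).$$
This implies (8), as $\nu(\theta)\le2$. Finally, $v_{ij}/\rho^{ij}_k\le2\tau^2$, so convexity of the square gives
$$v\,\mu(\theta^2)\le\sum\pi_{ij}\frac{v_{ij}^2}{v\,\rho^{ij}_k}\le2\tau^2\lesssim(m\Omega)^2 .$$

**Case 2: $\tau>256\,m\Omega$.** Let $0\le w_1\le w_2\le4$ and $d=w_2-w_1$. We have
$$\int_4^5\Big(\frac1{S(u)}-\frac1{S(u+d)}\Big)\mathrm du\le\int_4^{4+d}\frac{\mathrm du}{S(u)}\le\frac d\tau .$$
So some $u_1\in[4,5]$, with $u_2=u_1+d$, satisfies $1/s_1-1/s_2\le d/\tau$. Lemma 3 applies because $t_2\le\tau\le s_1$, and
$$\frac{t_2}{s_1}-\frac{t_1}{s_2}\le\frac{t_2-t_1}\tau+\frac{t_1d}\tau .$$
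As $t_1d\le G(w_2)-G(w_1)$ and $128m\Omega/\tau<1/2$, the last term can be absorbed:
$$G(w_2)-G(w_1)\le256\,\Omega\Big(1+\sqrt{mt_2/\tau}+m(t_2-t_1)/\tau\Big).\tag{10}$$

With $w_1=0$, this gives $G(w)\le384\,\Omega(1+mT(w)/\tau)$. For $w\in[1,4]$ we have $G(w)\ge768\,\Omega$ by (A). Hence $G(w)\le\zeta T(w)$ on $[1,4]$, where $\zeta=768m\Omega/\tau$. It follows that
$$T(2)\le G(3)\le\zeta T(3)\le\zeta G(4)\le\zeta^2\tau .$$

Let $\sigma=\mu(s_-)=\mu(s_+)$, $\theta=s_-/\sigma$ and $\psi=1+|s|/\sigma$. Then $\mu(\theta)=1$, $\mu(\psi)=3$ and $v\le2\sigma\tau$. Also
$$v\,\mu(\theta^2)\le2\tau T(2)\le2\zeta^2\tau^2\lesssim(m\Omega)^2.$$

Put $r=e/\sigma$. Where $s\ge0$, we have $\Psi(u,s-e\theta)=0$. At a point with $u=-w<0$ and $s=-t$, we have $s-e\theta=-(1+r)t$.

Suppose first that $r\ge-1$. The maximizer $u'=-w'$ has $T(w')$ between $t$ and $(1+r)t$. For $x$ between $w$ and $w'$, this gives $|(1+r)t-T(x)|\le|r|\,T(x)$. Therefore
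$$\Psi=\int_w^{w'}\big((1+r)t-T(x)\big)\mathrm dx\le|r|\,|G(w')-G(w)|\lesssim\Omega\big(1+|r|+mr^2t/\tau\big).$$
The last step uses (10) and $|r|\sqrt{m(1+|r|)t/\tau}\le1+|r|+mr^2t/\tau$.

If $r<-1$, the Lipschitz property gives the same bound plus $4t(-1-r)$. In that case $\sigma<|e|$, and $-1-r\le e'$ because $r\ge-\nu(\theta)$.

Now integrate against $\nu$, using $\nu(s_-)\le2\sigma$. The extra term contributes at most $8|ee'|$. Moreover $1+|r|\le\nu(\psi)$, and $r^2\nu(s_-)/\tau\le2e^2/(\sigma\tau)\le4e^2/v$. This proves (8). ∎

### Proof of Lemma 3

Let $\ell=u_1+w_2$ and $H=H_\ell$. The minimizer $b(q)$ in (2) is unique and solves $qS(b)=(1-q)T(\ell-b)$. So $H$ is $C^1$, with $H'(q)=\phi(b)-\phi(b-\ell)$, and
$$I(q):=H(q)-qH'(q)=G(\ell-b(q)).$$
The function $I$ is nonnegative and nondecreasing, with $\mathrm dI=-q\,\mathrm dH'$. The points $q_1=t_1/(s_2+t_1)$ and $q_2=t_2/(s_1+t_2)$ satisfy $q_1\le q_2\le3/4$ and $I(q_i)=G(w_i)$.

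Let $q_0=1/(2m)$. The interval $[0,2q_0]$ is $m$-admissible, and concavity gives $I(q_0)\le J[0,2q_0]\le\Omega$.

For $q\in[q_0,3/4]$, let $\eta=\frac18\sqrt{q/m}$. The interval $[q-2\eta,q+2\eta]$ is $m$-admissible, so
$$\Omega\ge\int_0^{2\eta}\big(H'(q-x)-H'(q+x)\big)\mathrm dx\ge\eta\,\big(H'(q)-H'(q+\eta)\big).$$
Thus $I(q+\eta)-I(q)\le2q\Omega/\eta=128\,m\Omega\,\eta$.

Take such steps from $\max(q_0,q_1)$ until $q_2$ is reached or passed. Their total length is at most $q_2-q_1+\frac18\sqrt{q_2/m}$. Therefore
$$I(q_2)-I(q_1)\le\Omega\big(1+16\sqrt{mq_2}+128\,m(q_2-q_1)\big).$$
The map $x\mapsto x/(1+x)$ is $1$-Lipschitz on $[0,\infty)$, so $q_2\le t_2/s_1$ and $q_2-q_1\le t_2/s_1-t_1/s_2$. ∎

### Proof of Lemma 2

The proof combines the extreme-point rounding of Beck and Fiala (1981) with spectral truncation. The latter is used for positive quadrature and coresets by Hayakawa et al. (2022), Kokot and Luedtke (2025) and Neumayer et al. (2026). The bound on $\|\delta\|^2$ alone is Maurey's.

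Let $Q=\mu(\|\xi\|^2)$. If $m<16$, take a Dirac mass at a point drawn from $\mu$. The left side then has expectation at most $2Q$, which suffices.

Otherwise, start from $\nu_0=\mu$. Suppose that $\nu_j$ has $n>m$ atoms and that $\nu_j(\|\xi\|^2)=Q$. Let $\delta_j=\nu_j(\xi)-\mu(\xi)$.

The operator $Xz=\nu_j(z\xi)$ on $L^2(\nu_j)$ has squared Hilbert–Schmidt norm $Q$, and its adjoint is $X^*w=\langle\xi,w\rangle$. So $X^*X$ and $X^*PX$ have nuclear norm at most $Q$. Let $E\subset L^2(\nu_j)$ be the orthogonal complement of:

- the top $\lfloor n/8\rfloor$ right singular vectors of each of these two operators;
- the four functions $1$, $F$, $\|\xi\|^2$ and $|\langle\xi,P\delta_j\rangle|$.

Then $\dim E\ge n/2$. An extreme point $z$ of $E\cap[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$. After changing its sign if needed, at least $n/4$ of them equal $-1$.

The probability $\nu_{j+1}=(1+z)\nu_j$ has at most $3n/4$ atoms and preserves the integrals of the four functions. Since $\|z\|_{L^2(\nu_j)}\le1$, both $\|Xz\|^2$ and $\|X^*PXz\|_{L^2(\nu_j)}$ are at most $8Q/n$. Using $\delta_{j+1}=\delta_j+Xz$ and $\nu_{j+1}\le2\nu_j$, we get
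$$\|\delta_{j+1}\|\le\|\delta_j\|+\sqrt{8Q/n},\qquad\nu_{j+1}\big(|\langle\xi,P\delta_{j+1}\rangle|\big)\le\nu_j\big(|\langle\xi,P\delta_j\rangle|\big)+16Q/n .$$
Stop when at most $m$ atoms remain. The successive values of $n$ exceed $m$ and decrease geometrically, so the increments sum to $\lesssim\sqrt{Q/m}$ and $\lesssim Q/m$ respectively. ∎

### Proof of Theorem 1(ii)

Call a family $(A_y)$ of subsets of a finite set $\mathcal X$ a *design of density $q'$* if each set contains a fraction $q'$ of the actions and each action lies in a fraction $q'$ of the sets. Given a design, take the uniform prior and $c(x,y)=\ell\,\mathbf 1_{x\notin A_y}$, with $\ell\le1$. Write $H=H_\ell$.

Consider the policy that plays uniformly in $A_y$ with probability $\rho$, and uniformly outside $A_y$ otherwise. Its action marginal is uniform, and optimizing $\rho$ gives $V\le\ell(1-q')-H(q')$. Taking $a=0$ in (1) gives $\mathrm{OT}(\nu)\ge\ell(1-q')-\mathbb E_yH(\nu(A_y))$. Hence
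$$V_m-V\ge\inf_{|\operatorname{supp}\nu|\le m}\ H(q')-\mathbb E_yH(\nu(A_y)).\tag{11}$$

We build designs from the following lemma, proved below.

**Lemma 4.** *Let $2k\le n\le4k$. There is a design of $1568\,n$ subsets of $\mathbb Z_n$, of density $k/n$, with the following property. For every $\alpha\in\mathbb R$ and every $w\in\mathbb R_+^n$ with at most $k$ nonzero coordinates, the average of $|w(A)-\alpha|$ over its sets is at least $\|w\|_2/28$.*

Let $k_0=112^2$ and $C_1=896^2(k_0+1)$. Fix a $C_1m$-admissible interval $[q-h,q+h]$. We construct a design with $O(m)$ sets for which the right side of (11) is at least $\frac12J[q-h,q+h]$. This gives $\Delta_\lambda(m,K)\ge\frac12\Omega_\lambda(C_1m)$, and (4) concludes.

The argument uses only the concavity of $H$, and complementing all the sets replaces $H$ by $H(1-\cdot)$. So we assume $q\le1/2$.

**If $q\le1/(2m)$,** take the $2m$ singletons of a set of $2m$ actions. The measure $\nu$ vanishes on $m$ of them and has average $1/m$ on the others. By concavity, the right side of (11) is at least $\frac12J[0,1/m]\ge\frac12J[q-h,q+h]$.

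**If $q>1/(2m)$,** set
$$L=\lfloor1/(2q)\rfloor,\qquad k=\lceil k_0m/L\rceil,\qquad n=\lceil k/(qL)\rceil,\qquad q'=k/(nL).$$
Then $L\le m$ and $1/4<qL\le1/2$. It follows that
$$2k\le n\le4k,\qquad k\ge k_0,\qquad kL\le(k_0+1)m,\qquad0\le q-q'\le q'/(2k).$$
Take $L$ disjoint blocks of $n$ actions, each carrying the sets of Lemma 4. This is a design of density $q'$ with $O(m)$ sets.

Let $\nu$ have at most $m$ atoms, and let $Z=\nu(A_y)-q'$, so that $\mathbb EZ=0$. Call a block *crowded* if it contains more than $k$ atoms. There are at most $L/4$ crowded blocks.

If the crowded blocks carry mass at least $1/2$, their sets contribute at least $q'(1/2-1/4)$ to $\mathbb EZ$, so $\mathbb E|Z|\ge q'/4$. Otherwise, Lemma 4 and Cauchy–Schwarz on the other blocks give $\mathbb E|Z|\ge1/(56L\sqrt k)$. In both cases,
$$\mathbb E|Z|\ge4\eta,\qquad\text{where }\eta=q'/(112\sqrt k).$$

As $Z$ is centered, both $\mathbb E[Z\mathbf 1_{Z\ge\eta}]$ and $\mathbb E[-Z\mathbf 1_{Z\le-\eta}]$ are at least $\eta$. In particular, $q'\pm\eta\in[0,1]$.

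Let $g$ be a supergradient of $H$ at $q'$, and let $R(z)=H(q')+gz-H(q'+z)$. This function is convex and nonnegative, and vanishes at $0$. So $R(\pm z)\ge R(\pm\eta)\,z/\eta$ for $z\ge\eta$, and
$$H(q')-\mathbb E_yH(\nu(A_y))=\mathbb ER(Z)\ge R(\eta)+R(-\eta)=J[q'-\eta,q'+\eta].$$

Finally, $k\ge k_0$ gives $q-q'\le\eta/2$. The bounds $q'\ge q/2$ and $k\le4q(k_0+1)m$ give $\eta^2/4\ge q/(C_1m)\ge h^2$. Thus $[q'-\eta,q'+\eta]$ contains $[q-h,q+h]$. ∎

### Proof of Lemma 4

This is a balanced variant of the random embeddings of Kashin (1977).

For each window $W_j=\{j+1,\dots,j+2k\}\subset\mathbb Z_n$, draw $784$ independent vectors $\xi$ as follows. Match the points of $W_j$ uniformly at random, give each pair the values $(1,-1)$ or $(-1,1)$ by a fair coin, and put zeros outside $W_j$. This gives $N=784n$ vectors.

The $2N$ sets $\{\xi=1\}$ and $\{\xi=-1\}$ form a design of density $k/n$. The average of $|w(A)-\alpha|$ is at least half the average of $|\langle\xi,w\rangle|$.

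Let $w$ be as in the statement, with $\|w\|_2=1$. For a matching of $W_j$, let $U=\sum_{\text{pairs}}(w_i-w_{i'})^2\le1$. Each point of the support of $w$ in $W_j$ is matched outside this support with probability at least $1/2$. So $\mathbb EU\ge\|w|_{W_j}\|_2^2/2$.

Khintchine's inequality $\mathbb E|\sum\epsilon_ia_i|\ge\|a\|_2/\sqrt3$, for independent random signs $\epsilon_i$, gives $\mathbb E|\langle\xi,w\rangle|\ge\mathbb EU/\sqrt3$. Averaged over the windows, this is at least $1/(4\sqrt3)\ge1/7$.

Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12, in its one-sided form) give
$$\mathbb E\sup_{\|w\|_2\le1}\frac1N\sum_{i=1}^N\big(\mathbb E|\langle\xi_i,w\rangle|-|\langle\xi_i,w\rangle|\big)\le\frac2N\,\mathbb E\Big\|\sum_i\epsilon_i\xi_i\Big\|_2\le2\sqrt{\frac{2k}N}\le\frac1{14}.$$
For some realization, the average of $|\langle\xi,w\rangle|$ is therefore at least $1/14$ for all such $w$. ∎

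### Proof of Corollary 1

The upper bound combines Theorem 1(i) with the known bound $K$, which extends to general action spaces by Step 1. If $N=N_\lambda(\varepsilon,K)$ is finite and at most $K/C$, then Theorem 1(ii) gives $\Omega_\lambda(N)\le C\varepsilon$. ∎

### Proof of Theorem 2

Let $W_y(x)=e^{(1-c(x,y))/\lambda}\in[1,1+\kappa]$. The mutual information equals $\min_\nu\mathbb E_y\mathrm{KL}(\gamma(\cdot|y),\nu)$. The Gibbs variational principle then gives the classical formula (Csiszár, 1974)
$$V=\inf_\nu\ 1-\lambda\,\mathbb E_y\log\nu(W_y).$$
The same formula gives $V_m$ when $\nu$ is restricted to at most $m$ atoms. Write $\Gamma_m(q)=\lambda\,\mathbb E\log\frac{1+\kappa q}{1+\kappa B/m}$.

**Exact value.** Replace $\nu$ by the empirical measure of $m$ independent draws $x_i$. For fixed $y$, replace each $W_y(x_i)$ by a variable in $\{1,1+\kappa\}$ with the same conditional mean. By concavity, this can only lower the expected logarithm of their average. Hence $V_m-V\le\max_q\Gamma_m(q)$.

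Conversely, take $n\ge m$ actions, types $y\in\{0,1\}^n$ with independent $\mathrm{Ber}(q)$ coordinates, and $c(x,y)=1-y_x$. By concavity and symmetry, uniform weights are optimal on any given set of actions. So $V_m-V=\Gamma_m(q)-\Gamma_n(q)$, which tends to $\Gamma_m(q)$ as $n\to\infty$.

**Upper bound.** Let $W(j)=1+\kappa j/m$ and $B'\sim\mathrm{Bin}(m-1,q)$. The identity $\mathbb E[(B-mq)g(B)]=mq(1-q)\,\mathbb E[g(B'+1)-g(B')]$ gives
$$\mathbb E\,\frac{1+\kappa q}{W(B)}-1=\frac{\kappa^2q(1-q)}m\,\mathbb E\,\frac1{W(B')W(B'+1)}\le\frac\Lambda m .$$
Here we used $W(B')\ge1$, $W(j)\ge(1+\kappa)j/m$ and $\mathbb E[m/(B'+1)]\le1/q$. Jensen's inequality yields $\Gamma_m(q)\le\lambda\log(1+\Lambda/m)$.

**Lower bound.** We have $H_1(q)=\lambda\log(1+\kappa q)-q$.

If $m\ge\kappa+1$, take $q=1/(\kappa+2)$ and $h^2=q(1-q)/m$. Then $J=-\lambda\log(1-\Lambda/(4m))$.

Otherwise, take $q=h=1/(m+1)$. Then
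$$J=\lambda\log\Big(1+\frac{\kappa^2}{(m+1)(m+1+2\kappa)}\Big)\ge\lambda\log\Big(1+\frac\Lambda{6m}\Big).$$
In both cases $\Omega_\lambda(m)\ge\frac\lambda6\log(1+\Lambda/m)$, and Theorem 1(ii) applies. ∎

### Proof of Theorem 3

By Theorem 1 and the trivial bound $\Delta\le1$, it suffices to estimate the modulus.

**(a)** Here $H_\ell(q)=\ell^2q(1-q)/(4\lambda)$ for $q\le2\lambda/\ell$, and $H_\ell(q)=(1-q)(\ell-\lambda/q)$ beyond. This function is $C^1$, and $-H_\ell''(x)\le1/(2\lambda x)$. Since $(h-|x-q|)_+/x\le h/q$,
$$J=-\int(h-|x-q|)_+H_\ell''(x)\,\mathrm dx\le\frac{h^2}{\lambda q}\le\frac1{\lambda m}.$$

For the lower bound, let $\ell=1$. If $\lambda\le1/8$, take $q=4\lambda$ and $h^2=\min(4\lambda^2,2\lambda/m)$. Then $J\ge2\lambda h^2/q^3=\min(1/8,1/(16\lambda m))$. If $\lambda\ge1/8$, take $q=1/8$ and $h=1/(8\sqrt m)$. Then $J=1/(128\lambda m)$.

**(b)** Normalize $f'(1^+)=0$, and define $\phi$ and $H=H_\ell$ with the parameter $\lambda/10$. The function $\phi$ is finite near $[-1,1]$, hence $L$-Lipschitz there for some $L$. By (2), $H$ is $L$-Lipschitz. So $J\le2Lh\le L/\sqrt m$.

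Now assume the Hölder condition. For almost every $b\in(0,1)$, we have $b=\frac\lambda{10}f'(1+\phi'(b))$. Hence $\phi'(b_2)-\phi'(b_1)\ge\mathrm{const}\cdot(b_2-b_1)^{1/(p-1)}$ for almost all $0<b_1<b_2<1$.

If $b^*$ is a minimizer in (2), the objective at $b$ therefore exceeds $H(q)$ by at least $\beta q|b-b^*|^{p/(p-1)}$, where $\beta>0$ depends only on $f$ and $\lambda$. The slope of the objective in $q$ is $g(b)=\phi(b)-\phi(b-\ell)$, which is $2L$-Lipschitz. Thus
$$H(q\pm h)\ge H(q)\pm hg(b^*)-\max_{x\ge0}\big(2Lhx-\beta qx^{p/(p-1)}\big).$$
So $J=O(h^pq^{1-p})=O(m^{-p/2})$, because $h^2\le q/m$ and $p\le2$.

**(c)** If $f$ is differentiable at $1$, then $H_1(1/2)>0$. If $H_1$ is discontinuous at an endpoint, (4) concludes. Otherwise $J[a,1-a]>0$ for some $a>0$. Iterating (3) gives a subinterval of half-length at most $2^{-j}$ on which $J\ge4^{-j}J[a,1-a]$. This subinterval is $m$-admissible once $4^j\ge m/(a(1-a))$, which gives the first claim.

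For the second claim, let $g(s)=\lambda f(1+s)$, which is even. With $u=\lambda(p+1)$,
$$g(s)\ge g(\tfrac12)+u(s-\tfrac12)+\lambda|s-\tfrac12|^p .$$
Take $\ell=2u\le1$ and write $\sigma=\rho-q$. The gain in the bet is $\ell\sigma-qg(\sigma/q)-(1-q)g(\sigma/(1-q))$. It is at most
$$\frac u2-g(\tfrac12)-\lambda\Big(\Big|\sigma-\frac q2\Big|^p+\Big|\sigma-\frac{1-q}2\Big|^p\Big),$$
with equality at $q=1/2$ and $\sigma=1/4$. Hence $H_\ell(\frac12\pm h)\le H_\ell(\frac12)-\lambda(h/2)^p$. It remains to take $h=1/(2\sqrt m)$.

**(d)** Letting $q\to0$ at fixed $\rho\in(0,1)$ gives $H_1(0^+)\ge\rho-\lambda\big(\rho f'(\infty)+f(1-\rho)\big)$. Under the assumption, this is positive for small $\rho$, and (4) concludes. ∎
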